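# How Many Questions Does It Take to Call a Committee? Polynomial Lower Bounds for Competitive Elicitation with Next-Best Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Yu showed that next-best queries can determine the Borda winners among $m$ alternatives with competitive ratio $O(\sqrt m)$. We study how far this guarantee extends when $k\le m/2$ alternatives are elected by an OWA-Borda rule with non-increasing weights. We define an explicit parameter $R$ of the rule and prove a lower bound of $\Omega(R)$ against all algorithms, including randomized ones that may err. The bound holds for all such weights when $k\le\sqrt m$, and for $k$-Borda and harmonic Borda at every $k\le m/2$. A single deterministic algorithm achieves $O(R+\log m)$.

Consequently, the optimal ratio for $k$-Borda and harmonic Borda is $\Theta(\min\{k,m/k\})$ for $\log_2m\le k\le m/2$, and it peaks at $\Theta(\sqrt m)$. Chamberlin–Courant admits ratio $O(\log m)$, whereas one two-seat rule requires $\Theta(m)$. We also show that Shah and Yu's $O(m^{2/3})$ analysis of level-wise pruning for Borda count is tight.

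## 1 Introduction

Many collective decisions select several alternatives from a large pool: a shortlist of applicants, a slate of products, or a few statements that summarize a debate. The standard rules for this task assume complete rankings, which voters cannot reasonably supply for a large pool. A natural remedy is to let each voter reveal her ranking from the top, one alternative at a time, until the outcome is certain.

Shah and Yu [SY26] evaluate such *next-best queries* by their *competitive ratio*, which compares an algorithm's number of queries with the size of the shortest certificate of the outcome. With $m$ alternatives, they prove that every Condorcet-consistent rule has ratio $\Omega(m)$. For Borda count they achieve $O(\sqrt m)$, and their lower bound against all algorithms is $3$. These results leave room for the hope that rules built on Borda scores are all cheap to elicit.

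Borda count has many extensions to committees. The $k$-Borda rule adds up the scores of all members. Chamberlin–Courant counts only each voter's favorite member, and harmonic Borda gives weight $1/j$ to her $j$-th favorite. All of these are *OWA-Borda rules*, and all coincide with Borda count when there is one seat. We ask:

> *Which of these rules retain an $O(\sqrt m)$ competitive ratio, and for which is it impossible to do better?*

### 1.1 Our Results

In Section 3, we warm up with one seat. Shah and Yu place the ratio of their algorithm LevelPruning between $\Omega(\sqrt m)$ and $O(m^{2/3})$. We give an example showing that it is $\Theta(m^{2/3})$.

In Section 4, we consider OWA-Borda rules with non-increasing weights and $k\le m/2$ seats, and define the *leverage* $R$ of such a rule. Our main result is a lower bound of $\Omega(R)$. It applies even to randomized algorithms that only have to name one winning committee with probability $2/3$. It needs a regularity condition, which always holds when $k\le\sqrt m$. We complement it with a deterministic $O(R+\log m)$ algorithm that needs no such condition. Thus the optimal ratio of a regular rule is $\Theta(R)$ whenever $R\ge\log_2 m$.

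In Section 5, we evaluate these bounds for the rules in Table 1. Among the weights $j^{-p}$ with fixed $p\ge0$, the $O(\sqrt m)$ guarantee extends to all $k\le m/2$ exactly when $p\le1$. In that case, it cannot be improved.

| Rule | Weights $\lambda_j$ | Optimal ratio at the worst $k\le m/2$ |
|---|---|---|
| Chamberlin–Courant | $(1,0,\dots,0)$ | $O(\log m)$ |
| $k$-Borda | $1$ | $\Theta(\sqrt m)$ |
| Harmonic Borda | $1/j$ | $\Theta(\sqrt m)$ |
| Polynomial, fixed $p>1$ | $j^{-p}$ | $\Theta(m^{p/(p+1)})$ |
| Geometric | $2^{-j}$ | $\Theta(m/\log m)$ |
| Two seats ($k=2$ only) | $(1,1/m)$ | $\Theta(m)$ |

*Table 1: The bounds hold for both deterministic and randomized algorithms.*

One lemma is proved in the appendix. All other proofs appear in the main text.

### 1.2 Related Work

**Competitive analysis.** The closest work is [SY26], which adapts the model of Hosseini, Menon, Shah, and Sikdar [HMSS21] from matching to single-winner voting. Its lower bounds hide decisive voters among many voters who look alike, and we reuse this idea. The new difficulty is to hide decisive voters for many committee members at once, while keeping a short certificate against all other committees.

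Fagin, Lotem, and Naor [FLN03] study top-$k$ aggregation of sorted lists, which includes $k$-Borda. The optimality ratio of their algorithm without random access is the number of lists. Here that is the number of voters, which is unbounded. Megow and Schlöter [MS22] treat the certification of a minimum-weight set as a covering problem with uncertain data. Our upper bound takes a similar view, and it borrows the multiplicative update and logarithmic potential of online covering [AAABN09, BN09].

**Committees under partial information.** OWA-based rules were introduced by Skowron, Faliszewski, and Lang [SFL16]. They generalize the rule of Chamberlin and Courant [CC83]; see [FSST17] for rules between it and $k$-Borda. Lu and Boutilier give elicitation heuristics based on minimax regret for single winners [LB11] and for slates [LB13]. Imber and Kimelfeld [IK20] study the computational complexity of necessary and possible top-$k$ winners, and Zimet, Alouf-Heffetz, and Talmon [ZAT26] study query-based committee selection. To our knowledge, no earlier work determines how the competitive ratio of a committee rule depends on $m$ and $k$.

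## 2 Model

Write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$.

**Problem instances.** An instance $I$ consists of a set $A$ of $m$ alternatives, a finite set $V$ of voters, and a strict ranking of $A$ for each voter. Let $\pi_v(a)$ be the rank of $a$ for voter $v$. A *committee* is a $k$-element subset of $A$. Throughout, $1\le k\le m/2$. As in [SY26], the number of voters is unrestricted.

**Voting rules.** Fix weights $\lambda_1\ge\dots\ge\lambda_k\ge0$ with $\lambda_1>0$, and let $\ell$ be the number of positive weights. If voter $v$ ranks the members of $S$ in positions $p_1<\dots<p_k$, her *dissatisfaction* is $D_v(S)=\sum_j\lambda_jp_j$. The *OWA-Borda rule* with weights $\lambda$ selects all committees that minimize $D(S)=\sum_vD_v(S)$. Equivalently, it maximizes the total of the weighted Borda scores $\sum_j\lambda_j(m-p_j)$.

Let $N_v(S,x)$ be the number of members of a set $S$ in the top $x$ positions of $v$, and let $\Lambda(N)=\sum_{j>N}\lambda_j$. Since $p_j$ is the number of integers $x\ge0$ with $N_v(S,x)<j$, we have

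$$D_v(S)=\sum_{x=0}^{m-1}\Lambda\big(N_v(S,x)\big).\tag{1}$$

We extend $\Lambda$ to $[0,k]$ by linear interpolation. It is non-increasing and convex.

**Queries and certificates.** A next-best query to a voter reveals her highest unrevealed alternative. The information gathered on an instance is described by a *depth vector* $z=(z_v)_{v\in V}$, which costs $|z|=\sum_vz_v$. A *completion* of $z$ is a profile that agrees with the revealed prefixes. We call $z$ a *certificate* if all its completions have the same set of winning committees. The minimum cost of a certificate is $\mathrm{OPT}(I)$.

**Algorithms and competitive ratio.** A *deterministic elicitation algorithm* chooses each query from the earlier responses and stops at a certificate. A *bounded-error algorithm* may also use randomness, and it only has to output some winning committee with probability at least $2/3$ on every instance. In both cases,

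$$\mathrm{CR}(\mathcal A)=\sup_I\frac{\mathbb E[\text{number of queries of }\mathcal A\text{ on }I]}{\mathrm{OPT}(I)}.$$

Our upper bound is deterministic, and our main lower bound applies to bounded-error algorithms. Statements about the *optimal ratio* therefore hold for both classes.

## 3 Warm Up: Level-Wise Pruning

Let $k=1$, so the rule is Borda count. At each level, LevelPruning [SY26] queries every active voter once. It then computes the set $P$ of alternatives whose highest possible score is at least the lowest possible score of every alternative. Voters who have revealed all of $P$ become inactive.

Its weakness is that one voter who has not yet revealed the winner can keep many weak challengers in $P$.

**Theorem 1.** *The competitive ratio of LevelPruning for Borda count is $\Theta(m^{2/3})$.*

*Proof.* The $O(m^{2/3})$ upper bound is [SY26, Corollary 1]. For the lower bound, let $m\ge17$ and $r=\lfloor((m-1)/2)^{1/3}\rfloor\ge2$. Choose disjoint sets $\{w\}$, $C=\{c_1,\dots,c_r\}$, $X$, and $Y$ of alternatives, with $|X|=|Y|=r^2$. The voters are as follows.

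- For each $g\in[r]$, a group of $r$ voters ranks $w\succ C\setminus\{c_g\}\succ X\succ\cdots$.
- One extra voter ranks $Y\succ w\succ\cdots$.

Call $\sum_v(\pi_v(a)-1)$ the *deficit* of $a$. Borda winners minimize the deficit.

*Cost of the algorithm.* Suppose all voters have been queried to depth $d\le r^2$. The extra voter has revealed only members of $Y$, and nobody else has revealed any member of $Y$. So every alternative can still be last on some ballot, and its largest possible deficit is at least $m-1$. The smallest possible deficit of $c_g$ is at most

$$r^2(r-1)+(r+1)d\le2r^3\le m-1.$$

Hence $C\subseteq P$. No voter has revealed all of $C$, so nobody becomes inactive. By induction on $d$, the algorithm makes at least $(r^2+1)r^2$ queries.

*Certificate.* Query the groups to depth $2$ and the extra voter to depth $r^2+1$. The deficit of $w$ is then exactly $r^2$. Each member of $Y$ has deficit at least $2r^2$ from the groups. Every other alternative has deficit at least $r^2$ from the groups and at least $r^2+1$ from the extra voter. Thus $\mathrm{OPT}\le3r^2+1$, and the ratio is at least $r^2/3=\Omega(m^{2/3})$. ∎

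## 4 OWA-Borda Committee Rules

Theorem 1 concerns one algorithm. With several seats, there is an obstacle that no algorithm avoids.

Informally, a certificate may leave a member of the winning committee unrevealed on a ballot and concede that it could be last. Under $k$-Borda, each member can afford this on about $\mathrm{OPT}/m$ ballots, and different members can use different ballots. An online algorithm can be forced to search all of these ballots, at a cost of about $k\cdot\mathrm{OPT}$. The following parameter measures this effect for general weights.

**Definition 1 (Leverage).** Let

$$\mu=\max_{j\in[k]}j\lambda_j,\qquad \rho_t=\frac{\mu}{(k-t+1)\lambda_t}\quad(t\in[\ell]),\qquad R=\max_{t\in[\ell]}\min\Big\{\rho_t,\frac mt\Big\}.$$

We call $R$ the *leverage* of the rule. The rule is *regular* if $\mu=j\lambda_j$ for some $j\ge k^2/m$.

Every rule with $k\le\sqrt m$ is regular. So is every rule with $\mu=k\lambda_k$, including $k$-Borda and harmonic Borda.

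### 4.1 An $\Omega(R)$ Lower Bound Against All Algorithms

**Theorem 2.** *Let $m\ge144$ and $k\le m/2$. For every regular OWA-Borda rule, every bounded-error algorithm has competitive ratio $\Omega(R)$. The implied constant is absolute.*

**The construction.** Fix $j\ge k^2/m$ with $j\lambda_j=\mu$, and fix $t$ attaining the maximum that defines $R$.

Choose a committee $W$ and a challenger $c\notin W$, and let $K=W\cup\{c\}$. The set $X=A\setminus K$ consists of $f=m-k-1\ge m/3$ *fillers*. Put $e=\max\{1,\lfloor k/12\rfloor\}$. Because

$$\frac{jf}{2(k+1)}\ge\frac{jm}{12k}\ge\frac{\max\{k,m/k\}}{12}\ge\max\Big\{\frac k{12},1\Big\},$$

we have

$$\frac k{24}\le e\le\frac{jf}{2(k+1)}.\tag{2}$$

Let $u=k-t+1$ and $b=\lfloor k/u\rfloor$. Choose disjoint *blocks* $U_1,\dots,U_b\subseteq W$ of size $u$, and one member $w_\beta$ of each block $U_\beta$. Let $Z=\{c,w_1,\dots,w_b\}$. Let $h$ be a large multiple of $b$. Table 2 lists the ballots.

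| Type | Number of voters | Ranking |
|---|---|---|
| (T1) | $n_1$ batches | first $j$ of $K$ $\succ$ first $e$ of $X$ $\succ$ rest of $K$ $\succ$ rest of $X$ |
| (T2) | $n_2$ batches | first $j$ of $W$ $\succ$ first $e$ of $X$ $\succ$ rest of $W$ $\succ c\succ$ rest of $X$ |
| (T3) | $h$ in each group $\beta\in[b]$ | $K\setminus(U_\beta\cup Z)\succ Z\setminus\{w_\beta\}\succ X\succ U_\beta$, with $w_\beta$ last |

*Table 2: Ballots used in the lower bound.*

Fix an order on each set in the table.

- A (T1) batch has one ballot for each pair consisting of a cyclic shift of $K$ and a cyclic shift of $X$. It has $(k+1)f$ ballots.
- A (T2) batch is defined in the same way from $W$ and $X$. It has $kf$ ballots.
- In group $\beta$ of (T3), the $b$ cyclic shifts of $Z\setminus\{w_\beta\}$ occur equally often. The top $t$ positions hold exactly $K\setminus U_\beta$.

Type (T1) defeats every committee that contains a filler. Type (T2) favors $W$ over the committees that contain $c$. Group $\beta$ cancels this advantage for the committee in which $c$ replaces $w_\beta$.

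To *lift* a ballot of group $\beta$ by $s$, move the whole block $U_\beta$ above the last $s$ fillers. Let $\varphi=\lfloor f/4\rfloor$. In each group, lift the first $q$ ballots by $\varphi$, and call the other $h-q$ voters *eligible*.

Finally, let $\mathbf i=(i_1,\dots,i_b)$, where each $i_\beta$ is either an eligible voter of group $\beta$ or the symbol $\bot$. The instance $I(\mathbf i)$ additionally lifts the ballot of each $i_\beta\ne\bot$ by $2\varphi$.

**Lemma 1.** *There is a number $C_0$, independent of $h$, such that for every sufficiently large $h$ we can choose $n_1$, $n_2$, and $q\le C_0$ with the following properties.*

1. *If some $i_\beta=\bot$, then $W$ is not a winning committee of $I(\mathbf i)$.*
2. *Otherwise, $W$ is the unique winning committee, and $\mathrm{OPT}(I(\mathbf i))\le1275\,bhm/R+C_0$.*

The proof appears in Appendix A.

*Proof of Theorem 2.* Say that an eligible voter is *probed* if she is queried at position $t+f-2\varphi+1$. Lifting her ballot by $2\varphi$ does not change any earlier response. Each probed voter receives at least $f/2\ge m/6$ queries.

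Choose each $i_\beta$ independently and uniformly among the $h'=h-q$ eligible voters of its group. Fix $\beta$ and condition on the other coordinates. Let $I^i$ be the instance with $i_\beta=i$, and let $I^\bot$ be the instance with $i_\beta=\bot$. Run the algorithm on all these instances with the same random bits. The runs on $I^i$ and $I^\bot$ coincide until $i$ is probed.

By Lemma 1, the algorithm outputs $W$ with probability at least $2/3$ on $I^i$ and at most $1/3$ on $I^\bot$. Hence it probes $i$ on $I^\bot$ with probability at least $1/3$. If $Y$ is the number of eligible voters of group $\beta$ probed on $I^\bot$, then $\mathbb E[Y]\ge h'/3$.

If $i$ is the $s$-th of these voters to be probed on $I^\bot$, then the run on $I^i$ probes at least $s$ voters of group $\beta$. Averaging over $i$, the expected number of probed voters in this group is at least

$$\frac{\mathbb E[1+2+\dots+Y]}{h'}\ge\frac{\mathbb E[Y]^2}{2h'}\ge\frac{h'}{18}.$$

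Summing over the groups, the expected number of queries is at least $b(h-q)m/108$. Some instance covered by Lemma 1(2) attains this bound. Therefore

$$\mathrm{CR}(\mathcal A)\ge\lim_{h\to\infty}\frac{b(h-C_0)m/108}{1275\,bhm/R+C_0}=\Omega(R).\qquad∎$$

### 4.2 An $O(R+\log m)$ Competitive Ratio

We now show that leverage accounts for the whole ratio, up to a constant factor and an additive logarithm.

Let $\mathrm{LB}_v(S,d)$ be the smallest value of $D_v(S)$ consistent with the top $d$ positions of $v$. It is attained by ranking the unrevealed members of $S$ next. For a depth vector $d$, put $\mathrm{LB}(S,d)=\sum_v\mathrm{LB}_v(S,d_v)$. We say that $S$ is *exact* at $v$ if $N_v(S,d_v)\ge\ell$. In that case, $D_v(S)=\mathrm{LB}_v(S,d_v)$ in every completion.

> **Algorithm 1: LeaderDoubling**
>
> Set $y_v\leftarrow\ell$ for every voter $v$, and repeat the following round.
>
> 1. Extend each ballot to depth $d_v=\min\{m,\lfloor y_v\rfloor\}$.
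> 2. Let $P$ be the set of committees minimizing $\mathrm{LB}(\cdot,d)$. If each of them is exact at every voter, return $P$.
> 3. Choose a *leader* $S\in P$ that is not exact at some voter.
> 4. For each $v$, set $\sigma_v\leftarrow\Lambda(N_v(S,d_v))/\max_{v'}\Lambda(N_{v'}(S,d_{v'}))$ and $y_v\leftarrow(1+\sigma_v)y_v$.

**Theorem 3.** *For every OWA-Borda rule with $k\le m/2$, LeaderDoubling determines all winning committees and has competitive ratio at most $6R+4\log_2(m/\ell)+9$.*

Fix an optimal certificate $z$ and a winning committee $W$. Let $H$ be the set of voters at which $W$ is not exact under $z$. The first lemma shows that we can afford to read these ballots completely. The second controls the queries to all other voters.

**Lemma 2.** $m|H|\le(6R+4)|z|$.

*Proof.* Fix $c\notin W$. Complete each prefix of $z$ by appending $c$ if it is unrevealed, then the other unrevealed non-members of $W$, and then the unrevealed members of $W$. Let $S_w=(W\setminus\{w\})\cup\{c\}$. Since $W$ wins in this completion,

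$$\sum_{w\in W}\big(D(S_w)-D(W)\big)\ge0.$$

Expand this sum by (1), and consider a voter $v$ and a position $x\ge1$. Write $N=N_v(W,x)$.

- If $x\le z_v$, only the $N$ members in the top $x$ positions can contribute positively. They contribute at most $\lambda_N$ each, and so at most $\mu$ in total.
- If $x>z_v$, then $c$ is in the top $x$ positions, so no term is positive.
- Suppose further that $v\in H$ and $z_v<x\le m-k$. Put $t_v=N_v(W,z_v)+1\in[\ell]$. Then $N=t_v-1$, and each of the $k-t_v+1$ unrevealed members contributes $-\lambda_{t_v}$. The total is $-\mu/\rho_{t_v}$.

Dividing by $\mu$ gives

$$\sum_{v\in H}\frac{(m-k-z_v)^+}{\rho_{t_v}}\le|z|.\tag{3}$$

At most $4|z|/m$ voters have $z_v>m/4$. A voter in $H$ with $z_v\le m/4$ and $\rho_{t_v}\le R$ contributes at least $m/(4R)$ to (3), so there are at most $4R|z|/m$ such voters.

Every remaining voter in $H$ has $\rho_{t_v}>R$, which forces $m/t_v\le R$. Also $t_v\ge2$, because $\rho_1\le1\le m$ implies $\rho_1\le R$. Thus $z_v\ge t_v-1\ge m/(2R)$, and there are at most $2R|z|/m$ such voters. Adding the three counts proves the lemma. ∎

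**Lemma 3.** *In every round that reaches Step 4, $\sum_{v\notin H}\sigma_vd_v\le2\sum_{v\in V}\sigma_vz_v$.*

*Proof.* Let $S$ be the leader. Define $z'_v=z_v$ for $v\notin H$ and $z'_v=\max\{z_v,d_v\}$ for $v\in H$. We claim that

$$\mathrm{LB}(S,z')\ge\mathrm{LB}(W,z')\ge\mathrm{LB}(W,d)\ge\mathrm{LB}(S,d).\tag{4}$$

For the first inequality, take a completion of $z'$ that attains $\mathrm{LB}(S,z')$. It is also a completion of $z$, so $W$ wins in it. The second inequality holds voter by voter: $W$ is exact under $z'$ outside $H$, and $z'_v\ge d_v$ inside $H$. The third holds because $S\in P$.

By (1), increasing the depth of $v$ from $x$ to $x+1$ leaves $\mathrm{LB}_v(S,\cdot)$ unchanged if the response is in $S$. Otherwise, it increases $\mathrm{LB}_v(S,\cdot)$ by $\Lambda(N_v(S,x))$, which is non-increasing in $x$. Writing $s_v=\Lambda(N_v(S,d_v))$, we obtain

$$\mathrm{LB}_v(S,z'_v)-\mathrm{LB}_v(S,d_v)\le\begin{cases}s_v(z'_v-d_v),&z'_v\ge d_v,\\ s_v(z'_v-d_v+\ell),&z'_v<d_v.\end{cases}$$

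The second case is immediate if $s_v=0$. If $s_v>0$, fewer than $\ell$ of the first $d_v$ responses are in $S$, and each of the others adds at least $s_v$.

Sum over the voters, apply (4), and divide by $\max_vs_v$. This gives

$$0\le\sum_{v\notin H}\sigma_v(z_v-d_v+\ell)+\sum_{v\in H}\sigma_vz_v.$$

The lemma follows because $z_v\ge\ell$ for $v\notin H$. ∎

*Proof of Theorem 3.* If $\sigma_v>0$, then $d_v<m$, so $y_v<m$ and $y_v\le2d_v$ before the update. Hence $y_v<2m$ at all times. Each update doubles some $y_v$, so the algorithm terminates. At that point, in every completion, the committees in $P$ have equal dissatisfaction and all other committees have strictly more. The output is therefore correct.

Since $\sigma\le\log_2(1+\sigma)$ on $[0,1]$, the values $\sigma_v$ of any one voter sum to at most $\log_2(2m/\ell)$ over all rounds. Initially $\sum_{v\notin H}y_v\le|z|$. By Lemma 3, each round increases this sum by at most $4\sum_v\sigma_vz_v$. So the voters outside $H$ receive at most

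$$\big(1+4\log_2(2m/\ell)\big)|z|$$

queries. By Lemma 2, the voters in $H$ receive at most $(6R+4)|z|$ queries. Adding the two bounds proves the theorem. ∎

## 5 $k$-Borda, Chamberlin–Courant, and Rules in Between

It remains to compute the leverage of specific rules.

**Corollary 1.** *Let $\lambda_j=j^{-p}$ for a fixed $p\ge0$.*

1. *If $p\le1$, the optimal ratio is $\Theta(\min\{k,m/k\})$ for $\log_2m\le k\le m/2$. Its maximum over $k\le m/2$ is $\Theta(\sqrt m)$. This covers $k$-Borda ($p=0$) and harmonic Borda ($p=1$).*
2. *If $p>1$, the maximum of the optimal ratio over $k\le m/2$ is $\Theta(m^{p/(p+1)})$.*

*Proof.* For $p\le1$, we have $\mu=k\lambda_k$, so the rule is regular. Moreover, $\rho_t\le k/(k-t+1)$, with equality at $t=k$. Indices $t\le k/2$ have $\rho_t<2$, and indices $t>k/2$ have $m/t<2m/k$. Hence

$$\min\{k,m/k\}\le R\le2\min\{k,m/k\}.$$

Apply Theorems 2 and 3, noting that $\log_2(m/k)\le\min\{k,m/k\}$ when $k\ge\log_2m$.

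For $p>1$, we have $\mu=1$, so $R\le\max_t\min\{t^p,m/t\}\le m^{p/(p+1)}$ for every $k$. At $k=\lfloor m^{1/(p+1)}\rfloor\le\sqrt m$, the rule is regular, and $t=k$ gives $R\ge k^p=\Omega(m^{p/(p+1)})$. ∎

Faster decay thus makes the worst case harder. The difficulty disappears, however, when all weights after the first are exactly zero.

**Corollary 2.**

1. *For $\lambda_j=2^{-j}$, the maximum of the optimal ratio over $k\le m/2$ is $\Theta(m/\log m)$.*
2. *For $k=2$ and $\lambda=(1,1/m)$, the optimal ratio is $\Theta(m)$.*
3. *For Chamberlin–Courant with any $k\le m/2$, the optimal ratio is at most $4\log_2m+15$.*

*Proof.* In the first case, $\mu=1/2$ and $\rho_t\le2^{t-1}$, with equality at $t=k$. Splitting at $t=\frac12\log_2m$ gives $R=O(m/\log m)$ for every $k$. At $k=\lceil\log_2m\rceil$, the rule is regular for large $m$, and $R\ge m/k$. In the second case, the rule is regular and $R=m/2$. In the third, $\ell=1$ and $R=1/k$. Theorems 2 and 3 give the claims. ∎

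## 6 Discussion

Using Borda scores does not by itself make a rule cheap to elicit. For $k$-Borda and harmonic Borda, $\sqrt m$ is the best possible guarantee across committee sizes $k\le m/2$. With other weights, two seats already give the linear ratio that [SY26] proved for Condorcet-consistent rules.

**The logarithmic term.** Our bounds need not match when $R$ is much smaller than $\log m$. This includes $k=1$, where Theorem 3 gives $O(\log m)$ for Borda count but does not decide Shah and Yu's question about a constant ratio. For committees, the main remaining case is the following.

> **Open Question:** How does the optimal competitive ratio of Chamberlin–Courant depend on $k$?

**Large committees.** When $k>\sqrt m$ and the weights decay quickly, the rule may fail to be regular. Theorem 3 still applies, but we do not claim that it is tight.

**Computation.** We count only queries. LeaderDoubling minimizes over all committees in each round, and we make no claim about its running time.

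## Appendix A: Proof of Lemma 1

Let $z$ be the following depth vector:

- (T1) and (T2) voters have depth $k+1+e$, which reveals all of $K$;
- unlifted (T3) voters have depth $t$;
- lifted (T3) voters have depth $m$.

Fix any completion of $z$. The *margin* of a committee $S$ on a set of voters is the sum of $D_v(S)-D_v(W)$ over that set. Write $K-a$ for $K\setminus\{a\}$, so that $W=K-c$. Every committee other than $W$ either equals $K-w$ for some $w\in W$ or contains $r\ge1$ fillers. We bound the margins of both kinds position by position, using (1).

**A (T1) batch.** The ranks of all members of $K$ are revealed, and the batch is invariant under cyclic shifts of $K$. Hence each $K-w$ has margin $0$.

Let $S$ contain $r\ge1$ fillers. Positions $x>k+1+e$ contribute non-negatively, since $\Lambda(N_v(W,x))=0$ there. For $x\le k+1+e$, the top $x$ positions of every ballot contain the same number $g$ of members of $K$ and the same number $y\le e$ of fillers. Also, $y>0$ only if $g\ge j$.

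The count $N_v(W,x)$ lies in $\{g-1,g\}$ and has average $gk/(k+1)$ over the batch. So the average of $\Lambda(N_v(W,x))$ equals $\Lambda(gk/(k+1))$. By (2), the average of $N_v(S,x)$ is

$$\frac{g(k-r)}{k+1}+\frac{ry}{f}\le\frac{gk}{k+1}-\frac{rg}{2(k+1)}.$$

Since $\Lambda$ is convex and non-increasing, Jensen's inequality shows that position $x$ contributes non-negatively.

At the $e$ positions $j+1,\dots,j+e$, we have $g=j$. On $[0,j]$, the slope of $\Lambda$ is at most $-\lambda_j$. Each of these positions therefore contributes at least $rj\lambda_j/(2(k+1))$ on average. The batch has $(k+1)f$ ballots, so

$$\text{the margin of }S\text{ on a (T1) batch is at least }\ ref\mu/2.\tag{5}$$

**A (T2) batch.** By cyclic symmetry, all committees $K-w$ have the same margin $G$. It does not depend on the completion or on $h$. Every position contributes non-negatively to $G$, because $c$ is ranked below all of $W$. On the $jf$ ballots that rank $w$ in the top $j$, each of the positions $j+1,\dots,j+e$ contributes $\lambda_j$. Hence $G\ge ef\mu$.

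Let $S$ contain $r\ge1$ fillers. For $x\le k+e$, the top $x$ positions contain $g$ members of $W$ and $y\le e$ fillers, and they do not contain $c$. Again $y>0$ only if $g\ge j$. By (2), the average of $N_v(S,x)$ is at most

$$\frac{g(k-r)}k+\frac{ry}f\le g=N_v(W,x).$$

For larger $x$, we have $\Lambda(N_v(W,x))=0$. By Jensen's inequality, the margin of $S$ is non-negative.

**The (T3) groups, positions $x<t$.** For $a\in K$, let $\theta_v(a)=\sum_{x=\pi_v(a)}^{t-1}\lambda_x$, which is $0$ if $\pi_v(a)\ge t$. Since $N_v(K,x)=x$ for $x<t$, these positions contribute $\theta_v(w)-\theta_v(c)$ to the margin of $K-w$.

In group $\beta$, each member of $Z\setminus\{w_\beta\}$ occupies the positions $t-b+1,\dots,t$ equally often. Its average value of $\theta_v$ is therefore

$$\eta=\frac1b\sum_{x=t-b+1}^{t-1}(x-t+b)\lambda_x.$$

We have $\eta=0$ if $b=1$. In all cases $\eta\le\mu$, because $b\le t$. The contribution of group $\beta$ to the margin of $K-w$ is:

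- exactly $-h\eta$ if $w\in U_\beta$;
- exactly $0$ if $w\in Z\setminus\{w_\beta\}$;
- non-negative otherwise, because $w$ is then ranked above $c$.

If $S$ contains a filler, choose $w\in W\setminus S$. No filler occurs in these positions, so $N_v(S,x)\le N_v(K-w,x)$. As $w$ lies in at most one block, the contribution of all groups to the margin of $S$ is at least $-h\eta$.

**The (T3) groups, positions $x\ge t$.** Consider a voter $v$ of group $\beta$. If $w\notin U_\beta$, these positions contribute $0$ to the margin of $K-w$. If $w\in U_\beta$, they contribute

$$-\sum_{x=t}^{\pi_v(w)-1}\lambda_{N_v(K,x)}\ \ge\ -\tau,\qquad\text{where }\tau=\sum_{x=t}^{m-1}\lambda_{\max\{t,x-f\}}\in(0,m\lambda_t].$$

The inequality holds because $N_v(K,x)\ge\max\{t,x-f\}$. It is an equality for $w=w_\beta$ on the true unlifted ballot. On a ballot lifted by $s$, the contribution is exactly $-\tau+s\lambda_t$ for $w_\beta$, and at least this much for the other members of $U_\beta$.

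Now let $S$ contain $r\ge1$ fillers. All of $W\setminus U_\beta$ lies in the top $t$ positions. Hence $N_v(W,x)\ge t-1$, and

$$N_v(S,x)-N_v(W,x)\le|S\setminus W|-|(W\setminus S)\setminus U_\beta|=|U_\beta\setminus S|.$$

Each position thus contributes at least $-\lambda_t|U_\beta\setminus S|$. The blocks are disjoint, so

$$\sum_\beta|U_\beta\setminus S|\le|W\setminus S|\le r+1\le2r.$$

Together with the positions $x<t$, this shows that

$$\text{the margin of }S\text{ on all (T3) voters is at least }-rh(\eta+2m\lambda_t).\tag{6}$$

**Choice of parameters.** Set

$$n_1=\Big\lfloor\frac{2h(\eta+2m\lambda_t)}{ef\mu}\Big\rfloor+1,\qquad n_2=\Big\lceil\frac{h(\eta+\tau)}G\Big\rceil-1,\qquad \Delta=n_2G-h(\eta+\tau).$$

Then $-G\le\Delta<0$. Let $q$ be the largest integer with $\Delta+q\varphi\lambda_t<0$. It satisfies $0\le q<G/(\varphi\lambda_t)$, a bound independent of $h$. Take $h$ large enough that $h>q$ and $n_2\ge1$.

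**Part 1.** Suppose $i_\beta=\bot$. In the true profile, the (T1) voters and the groups other than $\beta$ contribute exactly $0$ to the margin of $K-w_\beta$. Its total margin is therefore exactly $\Delta+q\varphi\lambda_t<0$, so $W$ does not win.

**Part 2.** Suppose no $i_\beta$ equals $\bot$. The following hold in every completion of $z$.

- If $w$ lies in a block, the total margin of $K-w$ is at least $\Delta+(q+2)\varphi\lambda_t>0$.
- If $w$ lies in no block, the total margin of $K-w$ is at least $n_2G>0$.
- If $S$ contains a filler, its total margin is positive by (5), (6), and the choice of $n_1$.

Thus $z$ certifies that $W$ is the unique winning committee.

It remains to bound $|z|$. By (2), each batch costs at most $(k+1)f(k+1+e)\le98kfe$. Using $G\ge ef\mu$ and $\tau\le m\lambda_t$, we obtain

$$|z|\le\frac{98kh(3\eta+5m\lambda_t)}{\mu}+bht+C_0,\qquad\text{where } C_0=98kfe+bm\Big(\frac{G}{\varphi\lambda_t}+1\Big).$$

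We claim that $k\eta/\mu\le bt$. If $b=1$, then $\eta=0$. If $b\ge2$, then $u\le k/2$, so $t>k/2$ and $k\eta/\mu\le k\le bt$. We also have $k\le2bu$. Finally, the choice of $t$ gives $t\le m/R$ and $u\lambda_t/\mu=1/\rho_t\le1/R$. Therefore

$$|z|\le98bh\Big(3t+\frac{10\,um\lambda_t}{\mu}\Big)+bht+C_0\le\frac{1275\,bhm}{R}+C_0.\qquad∎$$
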